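\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Op}{O^{*}}

\title{Average Reward Soft Policy Iteration:\\ Exponential Time with Full Steps, Non-Elementary Time with Damped Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the average reward soft policy improvement theorem behind RVI-SAC \citep{HO24} yields an efficient algorithm.
Under discounting, repeated soft policy improvement converges linearly at a dimension-free rate.
We show that, under the average reward criterion, no polynomial guarantee holds, even with an exact Critic, deterministic transitions, rewards in $\{-1,0,1\}$, a fixed temperature and a uniform initial policy.
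Our results are as follows.
(1) Soft policy iteration converges to the optimum in every finite communicating MDP.
(2) With $S$ states, it can nevertheless stay a constant away from the optimum for $\exp(S^{\Omega(1)})$ iterations, and predicting its iterates is PSPACE-hard.
(3) With any fixed smaller step size, which gives the entropy-regularized natural policy gradient method, the delay can be a tower of exponentials of height $\Omega(S^{1/5})$.
On the same MDPs, Howard's algorithm, the discounted method and soft relative value iteration need only polynomially many iterations.
\end{abstract}

\section{Introduction}

Soft policy improvement replaces a policy by the Boltzmann distribution of its own soft Q function.
It is the principle behind Soft Actor-Critic \citep{SAC}, and its damped version is the entropy-regularized natural policy gradient (NPG) method \citep{Kakade01,Cen22}.
For discounted rewards the theory is very favorable.
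With exact evaluation, both versions converge linearly, at a rate that depends on neither the number of states nor the mixing of the policies \citep{Cen22}.

The discount rate, however, has to be tuned, and it does not reflect how continuing tasks are evaluated.
\citet{HO24} therefore proposed RVI-SAC, which works with the average reward directly.
They justify its Actor by proving that the same update never decreases the soft average reward.
Their theorem assumes that every policy is ergodic, and it gives no rate.

The rates known for average reward policy optimization depend on how well the intermediate policies mix \citep{EKM09,LWL22,AE26}.
Such bounds say nothing about deterministic dynamics, in which a policy can stay in one gait for an arbitrarily long time.
One may hope that this is a weakness of the analysis.
Indeed, entropy keeps every action probability positive, and value iteration needs no mixing assumption.

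Our goal is to decide this question, and the answer is negative.
The main contributions are as follows:
\begin{itemize}
\item We prove that average reward soft policy iteration converges to the optimal policy in every finite communicating MDP, without ergodicity (Theorem \ref{thm:conv}).
\item We construct deterministic MDPs with rewards in $\{-1,0,1\}$ on which it runs a binary counter, or any polynomial-space computation, while remaining far from optimal (Theorem \ref{thm:exp} and Corollary \ref{cor:pspace}).
Unregularized policy iteration is polynomial on such MDPs, so entropy regularization can slow policy iteration down exponentially.
\item We prove a non-elementary lower bound for damped updates (Theorem \ref{thm:tower}).
One MDP with two actions per state serves for all temperatures in $[0,1]$ and for a wide range of constant, decreasing, increasing and adaptive step sizes.
\end{itemize}

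\section{Preliminaries}

This section fixes the setting and the update under study.
Further notation is collected in Appendix \ref{app:notation}.

\subsection{Markov Decision Process}

We consider a finite MDP with $S$ states, transition function $p$ and rewards $r(s,a)\in[-1,1]$.
Each state has its own set of at most $A$ actions.
We always assume that the MDP is \emph{communicating}: every state can be reached from every other state under some policy.
The diameter $D$ is the largest, over pairs of states, of the minimal expected travel time.
If transitions are deterministic, then $D\le S$.

\subsection{Average Reward Soft Policy Iteration}

Fix a temperature $\alpha\ge0$.
A stationary policy $\pi$ with full support induces an irreducible chain.
Its soft average reward $\rho^\pi$, bias $h^\pi$ and soft Q function solve
\begin{equation}\label{eq:eval}
Q^\pi(s,a)=r(s,a)-\rho^\pi+\sum_{s'}p(s'|s,a)h^\pi(s'),\qquad
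h^\pi(s)=\sum_a\pi(a|s)\bigl(Q^\pi(s,a)-\alpha\log\pi(a|s)\bigr).
\end{equation}
The bias is unique up to an additive constant.
Let $\rho^*$ be the supremum of the soft average reward over stationary policies and initial states.
Writing $\rho_t,h_t,Q_t$ for the quantities of $\pi_t$, we study
\begin{equation}\label{eq:update}
\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)^{1-\alpha\beta_t}\exp\bigl(\beta_tQ_t(s,a)\bigr).
\end{equation}
For $\alpha\beta_t=1$ this is \emph{soft policy iteration}, the update of \citet[Theorem 3.2]{HO24} over the class of all policies.
For $\alpha\beta_t<1$ it is entropy-regularized NPG with softmax policies, and for $\alpha=0$ it is plain NPG.
All iterations are exact.

\section{Main Results}

Section \ref{sec:conv} establishes convergence of the full step.
Section \ref{sec:exp} shows that this convergence can be exponentially slow, and Section \ref{sec:tower} treats damped steps.

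\subsection{Convergence without Ergodicity}\label{sec:conv}

One step improves $\rho_t$ by the Bellman residual averaged over the new stationary distribution.
If every policy is ergodic, this distribution is bounded away from zero and convergence follows at once.
Otherwise it may vanish exactly where the residual is large, and a different argument is needed.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\alpha>0$ and let $\pi_0$ have full support.
In every finite communicating MDP, soft policy iteration satisfies $\rho_t\uparrow\rho^*$, and $\pi_t$ converges to the unique optimal policy.
\end{theorem}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\subsection{An Exponential Lower Bound for the Full Step}\label{sec:exp}

We take $\alpha=1/\log2$, that is, entropy measured in bits.
Other temperatures follow by rescaling the rewards.

\begin{theorem}[Full steps]\label{thm:exp}
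For every sufficiently large $n$ there is a deterministic communicating MDP with $n^{O(1)}$ states and actions, and rewards in $\{-1,0,1\}$, such that $\rho^*\ge0.9$ while soft policy iteration from the uniform policy satisfies
\[
\rho_t\le2^{-n}\qquad\text{for all }t\le2^n .
\]
Only $O(n^3)$ of the states have more than one action.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

The MDP consists of two registers.
Each has a center with a self-loop and with side loops of rewards $r_i$.
The usable side loops contribute about $\sum_i e^{r_i/\alpha}$ to the soft average reward, up to a fixed factor.
Small integer rewards can therefore encode an $n$-bit number, which is impossible without entropy.

One register first matches the number held by the other, and then exceeds it by one.
At that moment both centers are left so rarely that the tiny difference creates a bias gap of order $2^n$.
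The gap erases the losing register, and the roles are exchanged.
The good cycle contains a long path along which the correct actions are found one per iteration.
This path is erased before it can be completed.

\begin{corollary}\label{cor:pspace}
Given such an MDP, a state-action pair $(s,a)$ and an integer $T$ in binary, it is PSPACE-hard to decide whether soft policy iteration from the uniform policy has $\pi_T(a|s)>1/2$.
\end{corollary}

\subsection{A Tower Lower Bound for Damped Steps}\label{sec:tower}

Since the counter is driven by overshooting, a smaller step is the natural remedy.
It admits a far larger lower bound.
Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$.
Call a step-size sequence \emph{$b$-moderate} if
\begin{equation}\label{eq:moderate}
2^{-t}/b\le\beta_t\le b\,2^t\quad\text{and}\quad1-\alpha\beta_t\ge2^{-t}/b\qquad\text{for all }t .
\end{equation}
Every constant step $\beta>0$ with $\alpha\beta<1$ is $b$-moderate for large $b$.

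\begin{theorem}[Damped steps]\label{thm:tower}
For every sufficiently large $n$ there is a deterministic communicating MDP with at most $2n^5$ states, at most two actions per state and rewards in $\{0,1\}$, with the following property.
For every $\alpha\in[0,1]$ we have $\rho^*\ge1$.
Yet for every $n$-moderate sequence, update \eqref{eq:update} from the uniform policy satisfies
\[
\rho_t\le0.34\qquad\text{for all }t\le\tow(n-2).
\]
The same holds for all $2^n$-moderate sequences if the iteration starts at time $1$ from a certain policy whose log-odds are integers in $[0,2n^2]$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:tower}.
\end{proof}

The last sentence covers step sizes smaller than every inverse polynomial in $S$.
Since all sequences satisfying \eqref{eq:moderate} are covered, line search within that range does not help.

Here the MDP is a ring in which every state offers a mediocre loop.
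If a loop is better than the current average and has log-odds $x$, its advantage is of order $e^x$, so one step exponentiates $x$.
We arrange that each step eliminates only one loop.
The last loop then has log-odds at least $\tow(n)$, and a damped update forgets this number only gradually.

Both lower bounds also hold under the ergodicity assumption of \citet{HO24}.
To see this, add a sufficiently small probability of jumping to a uniformly random state.
Finitely many iterates depend continuously on $p$, so the suboptimality stays constant, and the diameter stays below $2S$.

\section{Design Evaluation}

Update \eqref{eq:update} combines entropy, the average reward criterion and an exact Critic.
In this section we check, using known results, that Theorem \ref{thm:exp} needs all three.

\textbf{Removing the entropy.}
The full step then becomes Howard's algorithm.
On deterministic MDPs with integer rewards it is pseudo-polynomial \citep{DIG99}, hence polynomial on our instances.

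\textbf{Discounting, or using an incremental Critic.}
For $\alpha>0$, let
\[
\mathcal Th(s)=\alpha\log\sum_a\exp\Bigl(\bigl(r(s,a)+\textstyle\sum_{s'}p(s'|s,a)h(s')\bigr)/\alpha\Bigr),
\]
and let $\pi^h$ be the associated Boltzmann policy.

\begin{proposition}\label{prop:poly}
Let $\alpha>0$, $\varepsilon\in(0,1)$ and $B=(2+\alpha\log A)D$.
\begin{itemize}
\item[(a)] Run \eqref{eq:update} from the uniform policy with a constant $\beta\le1/\alpha$, using the discounted soft Q function with $1-\gamma=\varepsilon/(2B)$.
After $O\bigl(\frac{B}{\alpha\beta\varepsilon}\log\frac{2B}\varepsilon\bigr)$ iterations, the soft average reward is at least $\rho^*-\varepsilon$.
\item[(b)] Let $v_0=0$ and $v_{t+1}=(1-\tau)v_t+\tau(\mathcal Tv_t-\xi_t)$, with $\tau\in(0,1)$ and arbitrary scalar offsets $\xi_t$.
Then $\rho^*-\rho^{\pi^{v_t}}\le2B/\sqrt{\tau(1-\tau)t}$.
\end{itemize}
\end{proposition}
\begin{proof}
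Appendix \ref{app:conv} gives $h^*$ with $\mathcal Th^*=h^*+\rho^*$.
Apply $h^*\ge r-\rho^*+ph^*$ along a fastest route between two states to get $\spn(h^*)\le B$.

(a) By \citet[Theorem 1 and the accompanying value bound]{Cen22}, the sup-norm error of the discounted soft value is $O(B/(1-\gamma))\,(1-\alpha\beta(1-\gamma))^{t-1}$.
After the stated number of steps it is at most $B$.
Now use $V^*_\gamma\ge\rho^*/(1-\gamma)-B$ and $\rho^\pi\ge(1-\gamma)\min_sV^\pi_\gamma(s)$.

(b) The operator $\mathcal T$ is nonexpansive in the span seminorm and, modulo constants, preserves the ball of radius $B$ around $h^*$.
For averaged iterations of a nonexpansive self-map of a convex set, the residual is at most the diameter of the set divided by $\sqrt{\tau(1-\tau)t}$ \citep{CSV14}.
Finally, both $\rho^*$ and $\rho^{\pi^v}$ lie between $\min(\mathcal Tv-v)$ and $\max(\mathcal Tv-v)$.
\end{proof}

Our lower bounds thus concern the idealization by which the Actor of RVI-SAC is justified, and not its implementation, whose Critic is closer to (b).
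They show that making the Critic exact can be exponentially harmful.

\section{Related Works}

Average reward soft policy improvement was proved by \citet{HO24}; see also \citet{AMTK25}.
Dimension-free rates for discounted NPG are due to \citet{AKLM21} and, with entropy, to \citet{Cen22}.
\citet{Xiao22} obtained linear rates with geometrically increasing steps.
The average reward analyses of \citet{EKM09}, \citet{LWL22} and \citet{AE26} assume mixing or ergodicity, and their rates involve the corresponding coefficients.
Theorem \ref{thm:tower} shows that those coefficients cannot be replaced by any elementary function of the size and the diameter.
\citet{LWCC23} proved an exponential lower bound for the vanilla softmax policy gradient on discounted MDPs, where NPG is fast.

Exponential lower bounds for Howard's algorithm go back to \citet{Fearnley10}, building on \citet{Friedmann09}.
\citet{ZY26} recently obtained one for deterministic average reward MDPs.
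Deterministic instances of that kind necessarily use integer rewards of exponential magnitude, so they do not address a fixed temperature and a constant accuracy with bounded rewards.

Two ideas in our counter come from this literature.
A slowly improving path that is repeatedly erased plays the role of Friedmann's deceleration lane.
Two circuits that read each other under a clock were used by \citet{FS15} to prove PSPACE-hardness for the simplex method.
What is new here is that entropy stores the counter and that rare exits amplify it, so that no large rewards are needed.

\section{Conclusion}

In this paper, we showed that average reward soft policy iteration always converges in finite communicating MDPs but can take exponential time, and that its damped version can take non-elementary time.
Monotone improvement is therefore not evidence of efficiency under this criterion.

Two questions remain for future work.
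We have not proved a matching upper bound for the full step, and we have not optimized the exponent in $\exp(S^{\Omega(1)})$.
We also do not know whether Theorem \ref{thm:conv} extends to all damped steps with $\alpha>0$.

\appendix

\section{Mathematical Notations}\label{app:notation}

\begin{itemize}
\item Logarithms are natural, $x^+=\max(x,0)$, and $\spn(h)=\max h-\min h$.
\item In Appendices \ref{app:exp} and \ref{app:tower}, $n$ is sufficiently large.
We write $\Op(x)$ for a quantity bounded in absolute value by $x$ times a fixed polynomial in $n$.
All $\Op$ and $o(1)$ terms are uniform in time.
\item If a loop is repeated with log-odds $x$ against leaving, the expected number of repetitions is $e^x$.
The expected total entropy of these decisions is $H(x)=\log(1+e^x)+e^x\log(1+e^{-x})$.
Since $H(x)-x=(1+e^x)\log(1+e^{-x})\ge1$,
\begin{equation}\label{eq:H}
\max(0,x+1)\le H(x)\le x^++1.7 .
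\end{equation}
\end{itemize}

\section{Proof of Convergence (Theorem \ref{thm:conv})}\label{app:conv}

Rescale so that $\alpha=1$, and put $f_t(s)=\log\sum_ae^{Q_t(s,a)}-h_t(s)$.
Then
\begin{equation}\label{eq:logpi}
\log\pi_{t+1}(a|s)=Q_t(s,a)-h_t(s)-f_t(s).
\end{equation}
Averaging over $\pi_t(\cdot|s)$ gives $f_t(s)=\KL(\pi_t(\cdot|s)\|\pi_{t+1}(\cdot|s))\ge0$.
Let $\sigma$ be any stationary policy, let $d$ be an invariant distribution of $\sigma$, and write $\rho(\sigma,d)=\E_{d,\sigma}[r-\log\sigma]$.
Averaging \eqref{eq:logpi} over $(d,\sigma)$ gives
\begin{equation}\label{eq:pdl}
\rho(\sigma,d)-\rho_t=\E_d\bigl[f_t-\KL(\sigma\|\pi_{t+1})\bigr].
\end{equation}
In particular, if $d_t$ is the stationary distribution of $\pi_t$, then
\begin{equation}\label{eq:two}
\rho_{t+1}-\rho_t=\E_{d_{t+1}}f_t\ge0,\qquad\rho^*-\rho_t\le\max_sf_t(s).
\end{equation}
By a diagonal argument, choose $t_j\to\infty$ such that $\pi_{t_j+i}\to\sigma_i$ for every $i\ge0$.

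\textbf{Step 1: no new recurrent classes appear.}
Fix $i$, let $t$ run through $t_j+i$, and let $\mathcal C$ be a recurrent class of $\sigma_{i+1}$.
Apply \eqref{eq:pdl} to $\sigma_{i+1}$ and its invariant distribution on $\mathcal C$.
The divergence term tends to zero, so $f_t$ is bounded on $\mathcal C$.
As $f_t=\KL(\pi_t\|\pi_{t+1})$, every action used by $\sigma_i$ on $\mathcal C$ is also used by $\sigma_{i+1}$.
Hence $\mathcal C$ is closed under $\sigma_i$ and contains a recurrent class of $\sigma_i$.

The number of recurrent classes is therefore nonincreasing in $i$.
Once it is constant, the classes can only grow.
So we can fix $i$ such that $\sigma_i$ and $\sigma_{i+1}$ have the same recurrent classes.
Let $\mathcal R$ be their union.

\textbf{Step 2: the lowest class is the whole state space.}
Averaging \eqref{eq:logpi} over $\sigma_{i+1}$ shows that $(P_{\sigma_{i+1}}-I)h_t$ is bounded on each class.
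By irreducibility, $h_t$ has bounded span on each class.

Since $\pi_t\to\sigma_i$, the expected time to reach $\mathcal R$ under $\pi_t$ is bounded.
By \eqref{eq:eval}, $\min h_t\ge\min_{\mathcal R}h_t-O(1)$.
Pass to a subsequence along which $\min_{\mathcal R}h_t$ is attained in one class $\mathcal C$.
For $s\in\mathcal C$ and \emph{every} action $a$, the right side of \eqref{eq:logpi} is then bounded below.
Thus $\sigma_{i+1}$ uses all actions on $\mathcal C$.
The MDP is communicating, so $\mathcal C$ contains all states.

\textbf{Step 3: conclusion.}
Along the subsequence, $d_{t+1}$ now converges to a strictly positive distribution.
Since $\rho_{t+1}-\rho_t\to0$, \eqref{eq:two} gives $f_t\to0$ and $\rho_t\to\rho^*$.
By monotonicity the whole sequence $\rho_t$ converges.

A limit point $h^*$ of the normalized biases along the subsequence satisfies $\log\pi^*=r-\rho^*+ph^*-h^*$, where $\pi^*=\sigma_{i+1}$ has full support.
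As in \eqref{eq:pdl}, $\rho^*-\rho(\sigma,d)=\E_d\KL(\sigma\|\pi^*)$.
If this vanishes, then $\sigma=\pi^*$ on the support of $d$.
That support is then closed under $\pi^*$, so it contains all states.
This proves uniqueness.
Applying it to the limit points of $(\pi_t,d_t)$ gives $\pi_t\to\pi^*$. \qed

\section{Proof of the Exponential Lower Bound (Theorem \ref{thm:exp})}\label{app:exp}

\subsection{Construction}

Multiply all rewards by $\lambda=\log2$, so that the temperature is $1$.
We describe a directed graph whose edges have rewards $r_e\in\lambda\mathbb Z$.
One edge at each node is \emph{marked}; the marking is chosen in Section \ref{sec:init}.
Let $\mu=\lceil c\log n\rceil$ for a large absolute constant $c$.

To obtain the MDP, replace each edge by a path of $\ell_e=|r_e|/\lambda+\mu$ steps through single-action states.
The first $|r_e|/\lambda$ steps have reward $\pm\lambda$, according to the sign of $r_e$, and the others have reward $0$.
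For a marked edge, use $2^\mu$ parallel paths and give the last $\mu$ steps of each the reward $-\lambda$.
Parallel paths keep equal probabilities by symmetry, and the entropy $\mu\lambda$ of choosing among them cancels the extra cost.
On the graph, the iteration is therefore
\begin{equation}\label{eq:graph}
Q_t(e)=r_e-\rho_t\ell_e+h_t(\text{head of }e),\quad
h_t(s)=\sum_{e\text{ at }s}\pi_t(e)\bigl(Q_t(e)-\log\pi_t(e)\bigr),\quad
\pi_{t+1}(e)\propto e^{Q_t(e)} .
\end{equation}
The uniform policy gives weight $2^\mu$ to marked edges and weight $1$ to the others.
By Jensen's inequality,
\begin{equation}\label{eq:sub}
e^{h_t(s)}\le\sum_{e\text{ at }s}e^{Q_t(e)} .
\end{equation}

We use the parameters
\[
K=110n,\quad P=50n+2,\quad\Delta=2^{-30n},\quad C=31n\lambda,\quad L=n^4,\quad M=20n^4\lambda,\quad U=n^8\lambda .
\]

\textbf{Clauses.}
A \emph{literal} $(i,v)$, with $0\le i<n$ and $v\in\{0,1\}$, is true in an integer $m$ if bit $i$ of $m$ equals $v$.
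For $m\le2^n-2$, a literal is true in $m+1$ exactly when all of its clauses hold in $m$, where the clauses are
\begin{align*}
\text{for }(i,1):&\quad(i,1)\vee(j,1)\ \ (j<i),\quad\text{and}\quad\textstyle\bigvee_{j\le i}(j,0);\\
\text{for }(i,0):&\quad(i,0)\vee(j,1)\ \ (j<i),\quad\text{and}\quad(i,1)\vee\textstyle\bigvee_{j<i}(j,0).
\end{align*}
We repeat clauses so that each literal has exactly $n$ of them.

\textbf{Nodes.}
There are two identical registers $\mathsf A$ and $\mathsf B$.
A register $X$ has the following nodes, joined by \emph{forward} edges of reward $0$.
\begin{itemize}
\item A \emph{center}, also denoted $X$.
\item A \emph{spine} $g_K\to\dots\to g_1\to X$.
\item For each literal, a \emph{petal}.
This is a path made of segments $n+1,n,\dots,1$, in this order, which then joins $g_{4n}$.
Segment $n+1$ has $47n$ nodes, and its first node is the \emph{tip}.
The \emph{clause segments} $n,\dots,1$ have $K$ nodes each, and the first node of segment $n$ is the \emph{mouth}.
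\end{itemize}
The $N=O(n^3)$ nodes other than the centers are called \emph{inner}.
We write $s^+$ for the forward successor of $s$.
The \emph{forward path} of $s$ runs from $s$ to its own center.

\textbf{Exits.}
The remaining edges at the inner nodes of $X$ are called exits.
\begin{itemize}
\item The node $g_1$ has an \emph{escape} edge to the other center, with reward $-U+M$.
\item Every other inner node has a \emph{default} edge to $X$.
Its reward is $-U+iM$ at $g_i$, and $-U+(3Kk-j)M$ at the $j$-th node of segment $k$.
\item The $j$-th node of clause segment $k$ has one \emph{sensor} edge for each literal in the $k$-th clause of its petal.
The edge has reward $-U+(3Kk+j)M$ and leads to the tip of that literal's petal in the other register.
\end{itemize}
All exit rewards lie in $[-U,-0.99U]$, and the following holds by inspection.
\begin{itemize}
\item[(E)] An exit at a later node of the forward path of $s$ has reward at least $M$ below the default at $s$, unless it is a sensor in the segment of $s$.
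\end{itemize}

\textbf{Edges at a center.}
Each center has a \emph{loop} of reward $0$ and a \emph{crossing} edge of reward $-C$ to the other center.
It also has the following \emph{entry} edges into its own register:
\begin{itemize}
\item to the mouth of each petal $(i,1)$, with reward $\log(2^i\Delta)$;
\item to $g_{50n}$, with reward $\log\Delta$;
\item to $g_K$, with reward $K^2\lambda$.
\end{itemize}
Every literal occurs in a clause of some $(i,1)$, so all tips are reachable and the graph is strongly connected.
The cycle through $g_K$ has soft average reward $K^2\lambda/(K^2+(K+1)\mu)\ge0.9\lambda$.

\subsection{Inner Nodes}

An edge is \emph{active} at time $t$ if $\pi_t(e)\ge e^{-L}$.
It is inactive at time $t+1$ whenever another edge at the same node has $Q_t$ larger by more than $L$.
An inner node is
\begin{itemize}
\item \emph{cut} if its forward edge is inactive;
\item \emph{blocked} if some node of its forward path, possibly itself, is cut;
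\item \emph{open} if no exit on its forward path is active.
\end{itemize}
Centers count as open.
An \emph{active path} follows active edges until it meets a center.
Its \emph{value} is its total reward plus $h_t$ at that center.

Call the registers $X$ and $Y$, and put $z_t=h_t(X)-h_t(Y)$ and $\bar h_t=\max(h_t(X),h_t(Y))$.
A time $t\ge1$ is \emph{admissible} if $|\rho_{t-1}|\ell_e\le1$ for all $e$.

\begin{lemma}\label{lem:value}
Let $t$ be admissible and let $s$ be an inner node.
Up to an error $\Op(|\rho_t|+e^{-L}(1+|z_t|))$:
\begin{itemize}
\item[(a)] $h_t(s)$ is within $L/2$ of a convex combination of values of active paths from $s$;
\item[(b)] if $s$ is open, $h_t(s)$ equals $h_t$ at its own center.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:sub}, $\log\pi_t(e)\le Q_{t-1}(e)-h_{t-1}(s)$ for every edge $e$ at a node $s$.
A simple cycle of inner nodes contains a sensor and no positive reward.
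Summing around it gives $\sum\log\pi_t(e)\le-0.99U+N<-NL$.
So no such cycle is entirely active.

Hence, from any inner node, the walk reaches a center along at most $N$ active edges, except with probability $\Op(e^{-L})$.
Its expected number of edges is thus at most $2N$.
Unroll \eqref{eq:graph} along this walk.
Durations and inactive edges contribute the stated error.
The entropy contributes at most $2N\log(n+2)\le L/2$, and only $\Op(e^{-L})$ if $s$ is open.
\end{proof}

An admissible time is \emph{regular} if $|\rho_t|\le e^{-14n}$ and $|z_t|\le2^n$.
A regular time is \emph{good} for a register if $h_t$ at its center is at least $\bar h_t-L$, and \emph{calm} if it is good for both.
At a regular time, the error in Lemma \ref{lem:value} and all terms $\rho_t\ell_e$ are $o(1)$, and the next time is admissible.
Every exit then has $Q_t\le\bar h_t-0.98U$.
Every blocked node has $h_t\le\bar h_t-0.98U$, because its active paths must take an exit.

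\begin{lemma}[Switching rules]\label{lem:rules}
Let $t$ be good for the register of $s$.
\begin{itemize}
\item[(R1)] If $s^+$ is open at time $t$, then $s$ is open at time $t+1$.
\item[(R2)] If $s^+$ and all tips sensed by $s$ (possibly none) are blocked at time $t$, then $s$ is cut at time $t+1$.
\item[(R3)] Let $t$ and $t+1$ be calm, and consider a clause segment.
Suppose the node following it is open at both times.
Suppose each tip it senses is open at both times or blocked at both times, and at least one is open.
Then the whole segment is open at time $t+2$.
\end{itemize}
\end{lemma}
\begin{proof}
(R1) At each inner node on the forward path of $s$, the forward edge has $Q_t\ge\bar h_t-L-1$, which is far above every exit.

(R2) Let $d$ be the reward of the default at $s$.
An active path from $s^+$ takes an exit.
If its first exit is a sensor in the segment of $s$, it reaches a blocked tip and takes a second exit, so its reward is at most $-1.98U$.
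Otherwise (E) applies.
In both cases its value is at most $d-M+\bar h_t$.
The forward edge therefore has $Q_t\le d-M+\bar h_t+L$, while the default has $Q_t\ge d+\bar h_t-L-1$.
Now use $M>13L$.

(R3) At time $t$, a sensor to an open tip beats the default by at least $2M-L-1$, and it beats sensors to blocked tips by more than $U/2$.
So at time $t+1$ only forward edges and sensors to open tips are active in the segment.
Let $d'$ be the sensor reward at a node $s$ of the segment.
Sensor rewards increase by $M$ per node, so every active path from $s^+$ has value at least $d'+M+\bar h_{t+1}-L$.
The forward edge at $s$ thus has $Q_{t+1}\ge d'+M+\bar h_{t+1}-2L$.
Every exit at $s$ has $Q_{t+1}\le d'+\bar h_{t+1}+L$.
\end{proof}

We will use (R2) in the following form.
As long as times are good and the tips sensed by a segment stay blocked, an initial run of cut nodes in that segment loses at most one node per step.

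\subsection{Centers}

\begin{lemma}\label{lem:entry}
Let $t$ be regular.
At time $t+1$ an entry edge $e$ has probability at most $3e^{r_e}$, and at most $e^{-U/2}$ if its head was blocked at time $t$.
In particular, if both nodes $g_K$ are blocked at time $t$, all entry edges have probability at most $3\cdot2^{-29n}\le e^{-20n}$.
\end{lemma}
\begin{proof}
Iterating \eqref{eq:sub} along the forward path of an inner node $s$ of $X$ gives $e^{h_t(s)}\le2e^{h_t(X)}+e^{\bar h_t-0.9U}$.
The loop and the crossing edge of $X$ have total weight at least $(1-o(1))\max(e^{h_t(X)},e^{\bar h_t-C})$.
This gives the first bound.
An entry edge with a blocked head has $Q_t\le K^2\lambda+\bar h_t-0.98U$, which gives the second.
\end{proof}

We say that $X$ \emph{leads} at time $t$ if $t$ is admissible, and the crossing edge of $X$ and all entry edges of both centers have probability at most $e^{-20n}$.
Let $x_t$ be the log-odds of the loop against the crossing edge at the other center $Y$.
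By \eqref{eq:graph},
\begin{equation}\label{eq:x}
x_{t+1}=C-z_t+\Op(|\rho_t|),
\end{equation}
and the corresponding log-odds at $X$ are $C+z_t+\Op(|\rho_t|)$.
Since $C>21n$, Lemma \ref{lem:entry} shows that
\begin{equation}\label{eq:lead}
X\text{ leads at time }t+1\text{ if $t$ is regular, $z_t\ge-2$, and both nodes $g_K$ are blocked at time $t$.}
\end{equation}

\begin{lemma}\label{lem:center}
Suppose $X$ leads at time $t$.
\begin{itemize}
\item[(a)] If $x_t\le14n$, then $t$ is calm, $z_t\ge0$, and $\max(-1,x_t+\frac12)\le x_{t+1}\le x_t^++2$.
\item[(b)] Let $14n<x_t\le C+1$ and let $t-1$ be calm.
Suppose the head of each entry edge is either blocked at time $t-1$, or open at times $t-1$ and $t$.
Let $w_X,w_Y$ be the sums of $e^{r_e}$ over the entries of the second kind at $X$ and at $Y$.
If $w_X\le2^n\Delta$ and $w_Y-w_X\in\{0,\Delta\}$, then $t$ is regular and, with $y=C-x_t$,
\begin{equation}\label{eq:kick}
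z_t=y-\tanh y-\frac{(w_Y-w_X)e^C}{2\cosh y}+o(1).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $t$.
At a center, put $q_e=Q(e)-Q(\text{loop})$.
The loop has duration $\mu$, so \eqref{eq:graph} reads
\begin{equation}\label{eq:center}
\mu\rho=\sum_e\pi(e)\bigl(q_e-\log\pi(e)\bigr).
\end{equation}
Trivially $\rho=\Op(1)$, so Lemma \ref{lem:value} gives $q_e=\Op(1+|z|)$.
At $X$, \eqref{eq:center} therefore yields
\begin{equation}\label{eq:rho}
\rho=\Op(e^{-20n})(1+|z|).
\end{equation}
The crossing edge has $q_e=-C-z+\Op(|\rho|)$ at $X$, and $q_e=-C+z+\Op(|\rho|)$ at $Y$.

(a) At $Y$, \eqref{eq:center} and \eqref{eq:rho} give
\[
\frac{z-C+H(x)}{1+e^x}=\Op(e^{-20n})(1+|z|).
\]
Since $x\le14n$, it follows that $z=C-H(x)+o(1)$.
The claims follow from \eqref{eq:H}, \eqref{eq:x} and \eqref{eq:rho}.

(b) Let $\epsilon=e^{-14n}$.
At either center, let $o_e=\pi(e)/\pi(\text{loop})$ for the non-loop edges, and let $\omega=\sum o_e=\Op(\epsilon)$.
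Equation \eqref{eq:center} becomes
\[
\mu\rho=\log(1+\omega)+\frac{\sum o_e(q_e-\log o_e)}{1+\omega}
=\sum o_e(1+q_e-\log o_e)+\Op(\epsilon\omega)(1+|z|).
\]
An entry of the first kind contributes $\Op(e^{-U/2})(1+|z|)$.
For an entry of the second kind, Lemma \ref{lem:value}(b) at times $t-1$ and $t$ gives $\log o_e=r_e+\Op(\epsilon)$ and $q_e=r_e+\Op(\epsilon)(1+|z|)$.
Put $a=e^{-C+y}$ and $b=e^{-C-y}$.
The crossing odds are $a$ at $Y$ and $b(1+\Op(\epsilon))$ at $X$.
The equations at the two centers are thus
\[
\mu\rho=w_X+b(1+y-z)+\mathcal E_X,\qquad\mu\rho=w_Y+a(1+z-y)+\mathcal E_Y .
\]
Since $2^n\Delta=4^ne^{-C}\le4^n(a+b)$, both errors are $\Op(4^n\epsilon)(a+b)(1+|z|)$.
Subtract the equations and divide by $a+b=2e^{-C}\cosh y$.
This gives \eqref{eq:kick} with error $\Op(e^{-12n})(1+|z|)$.
As $\Delta e^C=2^n$, we obtain $|z|\le2^n$, so this error is $o(1)$.
Regularity follows from \eqref{eq:rho}.
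\end{proof}

\subsection{One Round of the Counter}

A spine is \emph{at position $k$} if $g_1,\dots,g_k$ are open and its other nodes are cut.
We say that \emph{$X$ holds $m$} at time $t$ if the following conditions are met.
\begin{itemize}
\item[(I1)] The spine of $Y$ is at position $3n$, and that of $X$ is at position $3n+P$.
\item[(I2)] In $X$, the petal of each literal true in $m$ has an open tip.
Every other petal of $X$ has a clause segment whose first $K-P$ nodes are cut.
\item[(I3)] $X$ leads, and $-1\le x_t\le6n$.
\end{itemize}

\begin{lemma}\label{lem:round}
If $X$ holds $m\le2^n-2$ at time $t$, then the times $t,\dots,t+P$ are regular, and $Y$ holds $m+1$ at time $t+P$.
\end{lemma}
\begin{proof}
Relabel these times as $u=3n,\dots,3n+P$, and let $u^*=50n+1=P-1$.
We claim the following schedule.
\begin{itemize}
\item[(S)] Every time other than $u^*$ is calm.
The time $u^*$ is regular, with $h_{u^*}(Y)-h_{u^*}(X)\ge2^{n-2}$.
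\end{itemize}
Under (S), all times are good for $Y$, and all except $u^*$ are good for $X$.
Steps 1--4 describe the inner nodes at time $u$ using (S) only at earlier times.
Step 5 derives (S) at time $u$ from these descriptions up to time $u$.
Together they form an induction on $u$.

\textbf{Step 1: the spines.}
By (R1) and (R2), a spine advances by exactly one position after each good time.
So the spine of $Y$ is at position $u$ throughout, and that of $X$ is at position $u+P<K$ for $u\le u^*$.

At time $u^*$,  the escape edge of $X$ beats the forward edge at $g_1$ by at least $2^{n-2}-U-1>L$.
Hence every inner node of $X$ is blocked at time $u^*+1=P$.
By (R1) and (R2), its spine is at position $u-P\le3n$ for $u>P$.
In particular, all petal nodes of $X$ are blocked for $u>u^*$, and both nodes $g_K$ are always blocked.

\textbf{Step 2: the tips of $Y$ stay blocked through time $u^*$.}
The node $g_{4n}$ of $Y$ is cut through time $4n-1$, so all petal nodes of $Y$ are blocked until then.
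By (R2), each segment $n+1$ of $Y$ is entirely cut at time $4n$.
It has no sensors, so its tip stays cut through time $51n-1\ge u^*$.

\textbf{Step 3: $X$ retains $m$ through time $u^*$.}
By (R1), its open petals stay open through time $u^*$.
In each other petal, the cut run from (I2) loses at most one node per step, by Step 2 and (R2).
Since $K>2P$, the mouth and the tip stay blocked through time $u^*$.
By Step 1 they are also blocked afterwards.

\textbf{Step 4: $Y$ computes $m+1$.}
A literal false in $m+1$ has a clause that fails in $m$.
By Step 3, the corresponding segment of $Y$ senses only blocked tips during the entire round.
By (R2), it is entirely cut at time $4n$, and its first $K-P$ nodes stay cut to the end of the round.

For a literal true in $m+1$, every clause segment senses an open tip.
The node $g_{4n}$ is open from time $4n$ on.
Applying (R3) to segments $1,\dots,n$ in turn, together with (R1), shows that the mouth is open from time $6n$ on.
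By (R1), the tip is open from time $53n\le3n+P$ on.

\textbf{Step 5: the centers.}
As long as $x_u\le14n$, Lemma \ref{lem:center}(a) and \eqref{eq:lead} show that time $u$ is calm and that $X$ keeps leading.
Moreover, $x_u$ grows by at least $1/2$ per step and satisfies $x_u\le2u$.
So $x_u>14n$ can occur only when $u>7n$.

For $7n<u\le u^*$, Steps 1, 3 and 4 verify the condition on entry edges in Lemma \ref{lem:center}(b).
The open entries of $X$ lead to the one-bits of $m$ and to $g_{50n}$, so $w_X=(m+1)\Delta$.
Those of $Y$ lead to the one-bits of $m+1$, and its node $g_{50n}$ first opens at time $u^*-1$.
Hence $w_Y=w_X$ for $u<u^*$, and $w_Y=w_X+\Delta$ for $u=u^*$.

For $u<u^*$ with $x_u>14n$, equations \eqref{eq:x} and \eqref{eq:kick} show that $y_u=C-x_u$ obeys
\[
y_{u+1}=z_u+o(1)=y_u-\tanh y_u+o(1).
\]
This sends $y\ge1$ into $[0,y-\frac12]$, and $[-1,1]$ into itself.
So these times are calm and $X$ keeps leading.
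Since $2C<43n$, we have $|y_u|\le1$ for $46n\le u\le u^*$.
At time $u^*$, \eqref{eq:kick} gives
\[
-z_{u^*}\ge\frac{2^n}{2\cosh1}-1\ge2^{n-2}.
\]

Now exchange the roles of the registers.
By \eqref{eq:lead}, $Y$ leads at time $P$, and the log-odds at $X$ are then negative.
By Lemma \ref{lem:center}(a) and \eqref{eq:lead}, the remaining times are calm and $Y$ keeps leading.
For $u>P$, the log-odds at $X$ lie in $[-1,2(u-P)]$.
This proves (S), and (I3) at time $3n+P$.
Conditions (I1) and (I2) at that time follow from Steps 1 and 4.
\end{proof}

\subsection{Initialization and Conclusion}\label{sec:init}

We mark the following edges:
\begin{itemize}
\item the loop of $\mathsf A$ and the crossing edge of $\mathsf B$;
\item the forward edges of $g_1,\dots,g_{3n+P-1}$ in $\mathsf A$, and of $g_1,\dots,g_{3n-1}$ in $\mathsf B$;
\item all forward edges in the petals $(i,0)$ of $\mathsf A$;
\item the default edge at every other inner node.
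\end{itemize}
From any node $s$, marked edges lead to $\mathsf A$ within $N+1$ steps.
Let $h^\circ(s)$ be the reward of this path, with $h^\circ(\mathsf A)=0$.

The uniform policy leaves the marked edges with probability $\Op(2^{-\mu})$ per decision.
Considering excursions from $\mathsf A$ gives $\rho_0=\Op(2^{-\mu})$ and $h_0-h_0(\mathsf A)=h^\circ+\Op(2^{-\mu})$.
The degree of the hidden polynomial does not depend on $c$.
For large $c$, therefore, $\rho_0\ell_e=o(1)$ and, after normalization,
\[
Q_0(e)=r_e+h^\circ(\text{head of }e)+o(1).
\]

We can now read off $\pi_1$.
The inner nodes with a marked forward edge are open, and so is one further node on each spine.
If $s$ and $s^+$ both have marked defaults, the default at $s$ wins by at least $M-o(1)$, so $s$ is cut.
This gives (I1) and (I2) with $m=0$.
Also, $h^\circ(\mathsf B)=-C$, no inner node has larger $h^\circ$ than its own center, and each $g_K$ lies at least $0.99U$ below its center.
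Hence $\mathsf A$ leads and $x_1=o(1)$.

Thus $\mathsf A$ holds $0$ at time $1$.
By Lemma \ref{lem:round}, $\rho_t\le e^{-14n}$ for $1\le t\le1+(2^n-1)P$, and $\rho_0\le\rho_1$ by \eqref{eq:two}.
Dividing by $\lambda$ proves Theorem \ref{thm:exp}. \qed

\begin{proof}[Proof of Corollary \ref{cor:pspace}]
Encode the configuration of a polynomial-space Turing machine in $n'$ bits, so that each bit of the next configuration depends on $O(1)$ current bits.
Include an acceptance bit that starts at $0$ and stays at $1$ once set.
Take $n>n'$ sufficiently large.

In each register, add petals for the $2n'$ new literals, with clauses expressing one machine step.
Give each new tip an entry edge of reward $-U$, which preserves strong connectivity.
By Lemma \ref{lem:entry} these edges have probability at most $3e^{-U}$, so they can be treated as entries of the first kind in Lemma \ref{lem:center}(b).
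Mark the forward edges in those new petals of $\mathsf A$ that encode the initial configuration.

Nothing else in the proof changes, and each round now also performs one machine step.
At time $T=1+(2^n-1)P$, register $\mathsf B$ leads.
Its tip for the literal ``accepted'' is open if the machine accepts.
Otherwise that petal has been blocked in a clause segment throughout the last round, so the tip is cut by (R2).
The forward edge at this tip is unmarked, hence a single action, and its probability exceeds $1/2$ exactly when the machine accepts.
\end{proof}

\section{Proof of the Tower Lower Bound (Theorem \ref{thm:tower})}\label{app:tower}

\subsection{Construction}

Arrange states $0,1,\dots,n$ in a directed ring.
At state $i$, the action \emph{move} goes to the next state with reward $1$.
The action \emph{stay} returns to $i$ through a loop of $\ell_i$ steps, of which $k_i$ have reward $1$ and the rest have reward $0$.
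The intermediate states have one action.
We choose
\[
\ell_0=n^5,\quad k_0=0,\qquad\ell_i=6n^2(2n-i),\quad k_i=n^2(3n-i)\quad(1\le i\le n).
\]
There are $\sum_i\ell_i\le2n^5$ states, and always moving gives $\rho^*\ge1$.
The loop averages $\bar r_i=k_i/\ell_i$ satisfy
\[
\bar r_{i+1}-\bar r_i\ge\frac1{24n},\qquad\bar r_n=\frac13 .
\]

Let $x_i$ be the log-odds of staying at $i$ under the current policy, and let $\rho$ be its soft average reward.
Define
\[
B_i=e^{x_i}\ell_i(\bar r_i-\rho)+\alpha H(x_i).
\]
By \eqref{eq:eval}, $h(i)=B_i+1-\rho+h(i+1)$.
Summing around the ring gives
\begin{equation}\label{eq:ring}
\sum_iB_i=-(n+1)(1-\rho).
\end{equation}
Also $Q(i,\text{stay})-Q(i,\text{move})=B_i+\ell_i(\bar r_i-\rho)$.
With $\beta=\beta_t$, the next log-odds are therefore
\begin{equation}\label{eq:rec}
x_i'=(1-\alpha\beta)x_i+\beta\bigl(B_i+\ell_i(\bar r_i-\rho)\bigr)
=\bigl[(1-\alpha\beta)x_i+\alpha\beta H(x_i)\bigr]+\beta(1+e^{x_i})\ell_i(\bar r_i-\rho).
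\end{equation}
By \eqref{eq:H}, the square bracket lies in $[x_i,x_i^++2]$.
We record two consequences.
\begin{itemize}
\item[(F1)] If $\bar r_i\le\rho$, then $x_i'\le x_i^++2$.
\item[(F2)] If $x_j\ge n+x_i^+$ for all $i\ne j$, then $|\rho-\bar r_j|\le e^{-n/2}$.
\end{itemize}
For (F2), rewrite \eqref{eq:ring} as
\[
\rho-\bar r_j=\frac{\sum_i\bigl(1-\bar r_j+\alpha H(x_i)+e^{x_i}\ell_i(\bar r_i-\bar r_j)\bigr)}{\sum_i(1+\ell_ie^{x_i})} .
\]
The numerator is at most $(n+1)(x_j+3)+2n^5e^{x_j-n}$ in absolute value, and the denominator is at least $e^{x_j}$.

\subsection{Growth of the Log-Odds}

We prove that, at each time $t=1,\dots,n$,
\begin{equation}\label{eq:inv}
x_i\le2t\ \ (i<t),\qquad x_i\ge x_{i+1}+n\ \ (t\le i<n),\qquad x_n\ge\max(n^2,\tow(t)),\qquad x_t\le e^{x_n/2}.
\end{equation}

\textbf{Time $1$.}
The uniform policy has $x=0$ and, by \eqref{eq:ring}, $0\le\rho_0\le4/n$.
So \eqref{eq:rec} gives $x_i=2\beta_0(k_i-\rho_0\ell_i+\alpha\log2)$ at time $1$.
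Since $\beta_0\in[1/n,n]$,
\[
x_i-x_{i+1}=2\beta_0n^2(1-6\rho_0)\ge n\quad(1\le i<n),\qquad x_n\ge n^2,\qquad x_1\le7n^4 .
\]
Also $x_0\le2$ by (F1).
This proves \eqref{eq:inv} at time $1$.

For the last sentence of the theorem, start instead from $x_0=0$ and $x_i=n(2n-i)$ for $i\ge1$, which also satisfy \eqref{eq:inv}.
From now on we use only that the step sizes are $2^n$-moderate.

\textbf{From $t<n$ to $t+1$.}
Here $4^{-n}\le\beta\le4^n$.
By (F2), $|\rho-\bar r_t|\le e^{-n/2}$.
We treat the three groups of states separately.

For $i<t$, (F1) gives $x_i'\le2t+2$.

For $i>t$, we have $1\le\ell_i(\bar r_i-\rho)\le12n^3$ and $x_i\ge n^2$.
So \eqref{eq:rec} gives
\[
\beta e^{x_i}\le x_i'\le25n^3\beta e^{x_i}.
\]
It follows that $x_n'\ge2^{x_n}$.
For $t<i<n$ we get $x_i'/x_{i+1}'\ge e^n/(25n^3)\ge2$, so $x_i'\ge x_{i+1}'+n$.
Moreover,
\[
\log x_{t+1}'\le2x_{t+1}\le2e^{x_n/2}\le2^{x_n}/2\le x_n'/2 .
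\]

For $i=t$, we use $\sum_{i>t}B_i\ge e^{x_n}$ and $\sum_{i<t}B_i\ge-2n^5e^{2n}$.
Then \eqref{eq:ring} gives $B_t+\ell_t(\bar r_t-\rho)\le-e^{x_n}/2$.
Hence $x_t'\le e^{x_n/2}-\beta e^{x_n}/2\le0$.

This proves \eqref{eq:inv} at time $t+1$.
By (F2), $\rho_t\le\frac13+e^{-n/2}$ for $1\le t\le n$.

\subsection{Slow Recovery}

Let $T=\tow(n-2)$, so that $\tow(n)=2^{2^T}$.
We claim that, at each time $t=n,\dots,T$,
\[
x_i\le2t\quad(i<n),\qquad x_n\ge2^{2^T-t^2}.
\]
This holds at time $n$ by \eqref{eq:inv}.
Suppose it holds at time $t$.
Then $x_n\ge2\cdot32^t$, so (F2) gives $|\rho-\frac13|\le e^{-n/2}$.
By (F1), $x_i'\le2t+2$ for $i<n$.

For these states we also have $B_i\le H(x_i)\le2t+2$.
By \eqref{eq:ring}, $B_n+\ell_n(\bar r_n-\rho)\ge-3nt$.
Since $t\ge n$, the step size satisfies $1-\alpha\beta\ge4^{-t}$ and $\beta\le4^t$.
Therefore
\[
x_n'\ \ge\ 4^{-t}x_n-3nt\,4^t\ \ge\ 4^{-t}x_n-8^t\ \ge\ 2^{-(2t+1)}x_n\ \ge\ 2^{2^T-(t+1)^2}.
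\]
This proves the claim.
Consequently, $\rho_t\le\frac13+e^{-n/2}\le0.34$ for all $t\le\tow(n-2)$. \qed

\end{document}
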